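\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Qr}{Q_{\mathrm{rand}}}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Tight Convergence Rates for Federated Learning with\\ Low-Precision On-Device Training and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
FP8FedAvg-UQ, due to Wang, Berg, Acar and Zhou, is a version of federated averaging in which clients compute gradients at rounded weights and every transmitted model is rounded stochastically. Its guarantee for convex $L$-smooth losses has an error floor of order $GS\sqrt d$, where $G$ bounds the gradients, $S$ bounds the grid spacing and $d$ is the dimension. We determine the worst-case error of this algorithm up to universal constants. With $P$ clients per round, a change of learning rate alone lowers the floor to $O(LS^2d+GS\sqrt d/\sqrt P)$. Rounding the server model separately for each client lowers it to $O(LS^2d+GS\sqrt d/P)$. Our general bounds need no bound on the gradients, and they are matched by lower bounds in all parameters simultaneously. They show that the original floor is attained at the original, vanishing learning rate, however many clients take part.
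\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} trains a model on data that stays on user devices. These devices have little power and bandwidth, so short number formats such as 8-bit floating point (FP8) \cite{fp8} are attractive for both computation and communication. Wang, Berg, Acar and Zhou \cite{wang} combine the two uses in FP8FedAvg-UQ. Clients run quantization-aware training (QAT), models are rounded without bias in both directions, and the server averages in full precision.

For convex $L$-smooth losses with $G$-bounded stochastic gradients, their main theorem bounds the objective gap after $T$ rounds of $U$ local steps by
\begin{equation}\label{eq:old}
O\biggl(\frac{\Delta^2+G^2U}{\sqrt{TU}}+\frac{UG^2L}{T}+\frac{GU^{2.5}S\sqrt d\,L}{\sqrt T}+S\sqrt d\,G\biggr),
\end{equation}
where $\Delta$ is the initial distance to a minimizer. The last term does not decrease with training. The number $P$ of active clients does not appear at all, although a main reason for using unbiased rounding is that the errors of different clients should cancel.

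Whether they do cancel is not obvious, because the server rounds the average again before sending it out. We show that the answer depends on the learning rate, and we find the dependence exactly. Our contributions are the following.

\begin{enumerate}
\item We give matching upper and lower bounds for the unmodified algorithm, both as a function of the learning rate (Theorem~\ref{thm:main}) and at the best learning rate (Theorem~\ref{thm:tuned}). Gradients may be unbounded, and heterogeneity is restricted only at the optimum.
\item Under the hypotheses of \cite{wang}, we replace \eqref{eq:old} by the exact order of the worst-case gap (Theorem~\ref{thm:G}). Up to constants it is never larger than \eqref{eq:old}, and on fine grids its floor is smaller by a factor of at least $\sqrt P$. When at most half of the clients are active, no learning-rate schedule improves our floor (Theorem~\ref{thm:schedule}).
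\item We show that drawing the downlink rounding separately for each client turns the factor $\sqrt P$ into $P$, again with a matching lower bound (Theorem~\ref{thm:tuned}).
\end{enumerate}

\section{Related Work}

\subsection{Federated Learning with Quantized Communication}

Without quantization, the convex rate of federated averaging under bounded heterogeneity at the optimum is known. The upper bound is in \cite{koloskova}, and lower bounds were developed in \cite{woodworth,glasgow,patel}. Our rate reduces to this one under full participation as $S\to0$.

For transmission of rounded weights, Zheng, Shen and Chen \cite{zheng} treat rounding as additive noise and obtain convergence for strongly convex losses by increasing the bit width during training. In their bounds the uplink variance is divided by the number of active clients, while the downlink variance is not. Li et al.\ \cite{lpfl} study how server aggregation can recover a high-precision model from low-precision local models. Here the precision is fixed and, as in \cite{wang}, the loss is measured at a quantized model. We know of no improvement of \eqref{eq:old} in this setting.

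The idea of compressing the downlink independently for each worker is due to Philippenko and Dieuleveut \cite{mcm}; see also \cite{gruntkowska}. Those methods compress differences from a stored reference model. We apply the idea to clients that keep no state and receive the rounded model itself.

\subsection{Training with Quantized Weights}

On a single machine, Li et al.\ \cite{li2017} proved a floor of order $GS\sqrt d$ for SGD with stochastically rounded iterates. Li and De Sa \cite{lidesa} split the floor, for strongly convex losses, into a part linear in $S$ and a part quadratic in $S$. Yang et al.\ \cite{swalp} showed on a noisy one-dimensional quadratic that the linear part is necessary. Kim and Park \cite{kimpark} showed that the quadratic part can persist for exponentially many steps even when the minimizer is a grid point.

Purely quadratic floors are known when the master weights are never reset \cite{ste}. For stationarity measures they are also known when rounding errors are fed back \cite{eco} or gradients are exact \cite{qar}. These results do not cover FP8FedAvg-UQ, which discards the master weights in every round and rounds an average of rounded models. The interaction of these two roundings determines our dependence on $P$.

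\section{Method}

This section recalls the algorithm of \cite{wang} in the form analyzed there. Only weights are quantized, clients have equal weight, and no clipping occurs.

\subsection{Preliminaries}

There are $K\ge2$ clients with losses $F_k:\mathbb R^d\to\mathbb R$, and $F=\frac1K\sum_kF_k$. A gradient query of client $k$ at $q$ uses fresh independent randomness and returns $g$ with $\E g=\nabla F_k(q)$. Norms without a subscript are Euclidean. The constants $L,\Delta,S,G$ below are positive.

\begin{assumption}\label{a:smooth}
Every $F_k$ is convex and $L$-smooth. The function $F$ has a minimizer $w_*$, and the initial model satisfies $\|w_1-w_*\|\le\Delta$.
\end{assumption}

\begin{assumption}\label{a:noise}
Every query satisfies $\E\|g-\nabla F_k(q)\|^2\le\sigma^2$, and $\frac1K\sum_k\|\nabla F_k(w_*)\|^2\le\zeta^2$.
\end{assumption}

The theorem of \cite{wang} uses the next condition, which implies Assumption~\ref{a:noise} with $\sigma=\zeta=G$.

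\begin{assumption}\label{a:G}
Every query satisfies $\E\|g\|^2\le G^2$.
\end{assumption}

\subsection{Number Representation}

An \emph{$S$-grid} is a product $\cG=\cG_1\times\dots\times\cG_d$, where each $\cG_i\subset\mathbb R$ is locally finite, is unbounded in both directions, and has gaps of length at most $S$. This expresses the bounded-scale, no-clipping model of \cite{wang}. An example is an FP8 grid continued past its clipping value with its largest spacing. For a fixed range and $m$ mantissa bits, $S$ is of order $2^{-m}$.

Both quantizers act coordinatewise. The map $\Qd$ returns a nearest grid point. If $v$ lies between adjacent grid points $v^-<v^+$, then $\Qr(v)$ equals $v^+$ with probability $(v-v^-)/(v^+-v^-)$ and equals $v^-$ otherwise. Each call of $\Qr$ uses fresh randomness.

\subsection{Overall Algorithm}

Algorithm~\ref{alg} lists the procedure. With the \emph{shared} downlink, all active clients receive the same rounded model. This is FP8FedAvg-UQ as analyzed in \cite{wang}. With the \emph{separate} downlink, each client receives its own rounding. The message size per client is the same, but the server can no longer use a single broadcast.

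\begin{algorithm}[h]
\caption{FP8FedAvg-UQ \cite{wang}, with a choice of downlink}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w_1$, learning rate $\eta\ge0$, integers $T,U,P$
\FOR{$t=1,\dots,T$}
\STATE Draw $x_t=\Qr(w_t)$ and a uniformly random set $\cP_t\subseteq[K]$ of size $P$
\FOR{$k\in\cP_t$}
\STATE Set $v_1^k=x_t$ (shared downlink), or draw $v_1^k=\Qr(w_t)$ anew (separate downlink)
\FOR{$u=1,\dots,U$}
\STATE Query a gradient $g_u^k$ at $q_u^k=\Qd(v_u^k)$ and set $v_{u+1}^k=v_u^k-\eta g_u^k$
\ENDFOR
\ENDFOR
\STATE $w_{t+1}=\frac1P\sum_{k\in\cP_t}\Qr(v^k_{U+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Its Consequences}

We use the same \emph{gap} as \cite{wang}, namely $\E F(x_\tau)-F(w_*)$ with $\tau$ uniform on $\{1,\dots,T\}$. Put
\[
\gamma=\eta U,\qquad \delta=S\sqrt d,\qquad
\rho^2=\zeta^2+\frac{\sigma^2}{U},\qquad
\nu^2=\frac1P\Bigl(\frac{K-P}{K-1}\,\zeta^2+\frac{\sigma^2}{U}\Bigr).
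\]
Here $\rho$ measures the noise in one client's update and $\nu\le\rho/\sqrt P$ measures the noise in the average update.

Let $\cE(\gamma)$ be the supremum of the gap over all $S$-grids and all instances satisfying Assumptions~\ref{a:smooth} and~\ref{a:noise}. Define $\cE_G(\gamma)$ in the same way from Assumptions~\ref{a:smooth} and~\ref{a:G}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. In Theorems~\ref{thm:main}--\ref{thm:G}, the upper bounds hold for all $U,T\ge1$ and the lower bounds for all $U,T\ge2$.

\begin{theorem}[Worst-case gap of FP8FedAvg-UQ]\label{thm:main}
With the shared downlink and $\frac1{8LT}\le\gamma\le\frac1{8L}$,
\[
\cE(\gamma)\le
\underbrace{\frac{\Delta^2}{2\gamma T}+\gamma\nu^2+4L\gamma^2\rho^2}_{\cT_1}
+\underbrace{6L\delta^2}_{\cT_2}
+\underbrace{\frac{\delta\nu}{2}}_{\cT_3}
+\underbrace{2\min\biggl\{\delta\rho,\ \sqrt{\frac{\delta^3\rho}{\gamma P}},\ \frac{\delta^2}{\gamma\sqrt P}\biggr\}}_{\cT_4}.
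\]
Conversely, $\cE(\gamma)\gtrsim\cT_1+\cT_2+\cT_3+\cT_4$.
\end{theorem}

The next two theorems optimize over all constant learning rates, including those outside this range.

\begin{theorem}[Best learning rate]\label{thm:tuned}
For either downlink, $\inf_{\gamma\ge0}\cE(\gamma)\asymp\min\{L(\Delta^2+\delta^2),\,\cR\}$, where
\[
\cR=\frac{L\Delta^2}{T}+\frac{\nu\Delta}{\sqrt T}+\frac{(L\rho^2\Delta^4)^{1/3}}{T^{2/3}}+\Phi,\qquad
\Phi=\begin{cases}
L\delta^2+\delta\nu+\Bigl(\dfrac{L\rho^2\delta^4}{P}\Bigr)^{1/3}&\text{(shared)},\\[3mm]
L\delta^2+\dfrac{\delta\nu}{\sqrt P}+\Bigl(\dfrac{L\rho^2\delta^4}{P^2}\Bigr)^{1/3}&\text{(separate)}.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Bounded gradients]\label{thm:G}
Use the shared downlink. Let $D^2=\Delta^2/T+\delta^2$, and let $\cR_G$ be $\cR$ evaluated at $\sigma=\zeta=G$. Then
\[
\inf_{\gamma\ge0}\cE_G(\gamma)\asymp\min\{GD,\ L(\Delta^2+\delta^2),\ \cR_G\}.
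\]
In particular, under the hypotheses of \cite{wang}, a suitable constant learning rate gives the gap
\[
O\biggl(\frac{L\Delta^2}{T}+\frac{G\Delta}{\sqrt{PT}}+\frac{(LG^2\Delta^4)^{1/3}}{T^{2/3}}+LS^2d+\frac{GS\sqrt d}{\sqrt P}\biggr).
\]
\end{theorem}

\begin{theorem}[Arbitrary schedules]\label{thm:schedule}
Use the shared downlink. There is one instance satisfying Assumptions~\ref{a:smooth} and~\ref{a:noise} on which, for every deterministic sequence of per-round learning rates $\eta_1,\eta_2,\ldots\ge0$ and every $t$,
\[
\E F(x_t)-F(w_*)\gtrsim L\delta^2+\min\{L\Delta^2,\ \delta\nu\}.
\]
\end{theorem}

\textbf{Proof Structure.} We follow the grid point $x_t$. The variance added when the server rounds $w_{t+1}$ is at most $S\|w_{t+1}-x_t\|_1$. It therefore depends on the \emph{first} absolute moment of the averaged uplink error. If clients move a distance $y$ in one round, this moment is of order at most $\sqrt d\,\Lambda(y)$, where
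\[
\Lambda(y)=\min\bigl\{y,\ \sqrt{\delta y/P},\ \delta/\sqrt P\bigr\}.
\]
This leads to the following estimate for one round.

\begin{lemma}\label{lem:round}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, with the shared downlink and $\gamma\le1/(8L)$,
\begin{align*}
\E\|x_{t+1}-w_*\|^2\le{}&\E\|x_t-w_*\|^2-2\gamma\,\E[F(x_t)-F(w_*)]\\
&+2\gamma^2\nu^2+8L\gamma^3\rho^2+10\gamma L\delta^2+\gamma\delta\nu+4\delta\Lambda(\gamma\rho).
\end{align*}
\end{lemma}

Summing over $t$ gives the upper bound in Theorem~\ref{thm:main}. On a uniform grid the argument can be reversed, since every nonzero move of a coordinate has length at least $S$. Appendix~\ref{app:upper} contains the upper bounds, Appendix~\ref{app:lower} the lower bounds, and Appendix~\ref{app:main} the proofs of the four theorems.

\begin{remark}
$\cT_1$ is the usual bound for unquantized federated averaging. $\cT_2$ is unavoidable for any method that outputs a grid point. $\cT_3$ comes from rounding the averaged gradient noise, and $\cT_4$ comes from the uplink errors and their second rounding at the server.
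\end{remark}

\begin{remark}
The expression in \eqref{eq:old} is at least $2G\Delta/\sqrt T+G\delta\ge GD$. Hence Theorem~\ref{thm:G} is at least as strong for every value of the parameters. None of its terms grows with $U$, so the $U^{2.5}$ term of \eqref{eq:old} is not needed.
\end{remark}

\begin{remark}
The proof in \cite{wang} takes $\gamma=\sqrt{U/T}$. For large $T$ this gives $\cT_4=2\delta\rho$, whatever the value of $P$. Lemma~\ref{lem:lower}(c) likewise shows that, when $L\delta\le G$, the floor $G\delta$ is attained at this learning rate under the hypotheses of \cite{wang}. With very small steps, it is rare for two clients to change the same coordinate in the same round, so their errors do not cancel. In contrast, $\gamma=\min\{1/(8L),\delta/\rho\}$ gives $\cE(\gamma)\lesssim L\delta^2+\delta\rho/\sqrt P$ for large $T$.
\end{remark}

\begin{remark}
By the AM--GM inequality, $\Phi\lesssim L\delta^2+\delta\rho/\sqrt P$ for the shared downlink and $\Phi\lesssim L\delta^2+\delta\rho/P$ for the separate one. Both are sharp when $P\le K/2$, and in that case Theorem~\ref{thm:schedule} matches the shared floor. The floor reaches the optimal order $L\delta^2\propto4^{-m}$ once $P\ge(\rho/(L\delta))^2$ or $P\ge\rho/(L\delta)$, respectively. With full participation, exact gradients and $\zeta>0$, we have $\nu=0$, and the floor scales as $S^{4/3}$ when $S\to0$.
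\end{remark}

\section{Conclusions and Future Work}

We have determined the worst-case convex rate of FP8FedAvg-UQ in the model in which it was first analyzed. More clients do reduce the quantization floor, provided that the learning rate is not too small relative to the grid spacing. Separate downlink rounding reduces it further.

The results are theoretical, and we report no experiments. Like the analysis in \cite{wang}, they leave out clipping, learned ranges and activation quantization. The lower bounds concern Algorithm~\ref{alg}, and their instances may depend on the learning rate, except in Theorem~\ref{thm:schedule}. They use the uniform grid, so they show that nothing better follows from a bound on the spacing alone. Sharper bounds may hold for a floating-point grid when most weights are small. It is also open whether time-varying learning rates can improve the $S^{4/3}$ term under full participation.

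\begin{thebibliography}{99}
\small
\bibitem{wang} B.~Wang, A.~Berg, D.~A.~E.~Acar and C.~Zhou. Towards federated learning with on-device training and communication in 8-bit floating point. arXiv:2407.02610, 2024.
\bibitem{mcmahan} H.~B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{fp8} P.~Micikevicius et al. FP8 formats for deep learning. arXiv:2209.05433, 2022.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi and S.~U.~Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{woodworth} B.~Woodworth, K.~K.~Patel and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020.
\bibitem{glasgow} M.~Glasgow, H.~Yuan and T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
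\bibitem{patel} K.~K.~Patel, M.~Glasgow, A.~Zindari, L.~Wang, S.~U.~Stich, Z.~Cheng, N.~Joshi and N.~Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.
\bibitem{zheng} S.~Zheng, C.~Shen and X.~Chen. Design and analysis of uplink and downlink communications for federated learning. arXiv:2012.04057, 2020.
\bibitem{lpfl} Z.~Li, Y.~Li, B.~Lin, Z.~Jin and W.~Zhang. Low precision local training is enough for federated learning. NeurIPS, 2024.
\bibitem{mcm} C.~Philippenko and A.~Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. arXiv:2102.12528, 2021.
\bibitem{gruntkowska} K.~Gruntkowska, A.~Tyurin and P.~Richt\'arik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.
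\bibitem{li2017} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.
\bibitem{lidesa} Z.~Li and C.~De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.
\bibitem{swalp} G.~Yang, T.~Zhang, P.~Kirichenko, J.~Bai, A.~G.~Wilson and C.~De Sa. SWALP: Stochastic weight averaging in low-precision training. ICML, 2019.
\bibitem{kimpark} N.~Kim and S.~Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
\bibitem{ste} What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
\bibitem{eco} M.~Nikdan, A.~Zandieh, D.~Alistarh and V.~Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
\bibitem{qar} S.-A.~Xu, H.~Li, J.~Ma and Y.~Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.
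\bibitem{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U.~Stich and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\end{thebibliography}

\appendix
\bigskip

The upper bounds use the client-drift framework of \cite{scaffold,wang}. Bounding the rounding variance by the distance to a grid point goes back to \cite{li2017}, and separating the noise from the gradient in that bound follows \cite{lidesa}. The asymmetric loss in Lemma~\ref{lem:bias} is a Lipschitz version of the piecewise quadratic used in \cite{glasgow}. The lower bound $\delta\nu$ extends the single-machine bound of \cite{swalp}. The main new steps are the two-sided estimate of the double rounding (Lemmas~\ref{lem:comm} and~\ref{lem:noise}) and its conversion into a lower bound for finite $T$ (Lemma~\ref{lem:diffusion}).

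\section{Quantization Functions}

\begin{lemma}\label{lem:quant}
Let $x\in\cG$, $v\in\mathbb R^d$ and $r=\Qr(v)-v$. Then $\|\Qd(v)-x\|\le2\|v-x\|$, and
\[
\E r=0,\qquad\|r\|_\infty\le S,\qquad\E\|r\|_1\le2\|v-x\|_1,\qquad
\E\|r\|^2\le\min\{S\|v-x\|_1,\ \delta^2/4\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|\Qd(v)-v\|\le\|x-v\|$. For coordinate $i$, let $\alpha$ and $\beta$ be the distances from $v_i$ to the two endpoints of a grid cell containing it. Then $\E r_i=0$, $\E r_i^2=\alpha\beta$ and $\E|r_i|=2\alpha\beta/(\alpha+\beta)$. Now use $\alpha+\beta\le S$ and $\min\{\alpha,\beta\}\le|v_i-x_i|$, and sum over $i$.
\end{proof}

\section{Convergence Analysis: Upper Bounds}\label{app:upper}

Fix a round $t$. Put $y=x_t$ for the shared downlink and $y=w_t$ for the separate downlink. Expectations within the round are conditional on $y$. For the analysis, let all $K$ clients receive a model and train. The set $\cP_t$ is then independent of their trajectories. A bar denotes an average over $k\in\cP_t$.

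Write $g_u^k=z_k+b_u^k+\xi_u^k$, where $z_k=\nabla F_k(w_*)$, $b_u^k=\nabla F_k(q_u^k)-z_k$, and $\xi_u^k$ is the query noise. Define
\begin{gather*}
N_k=z_k+\frac1U\sum_u\xi_u^k,\qquad b^k=\frac1U\sum_ub_u^k,\qquad g^k=N_k+b^k,\\
B^2=\frac1{KU}\sum_{k,u}\E\|b_u^k\|^2,\qquad V=\frac1{KU}\sum_{k,u}\E\|q_u^k-y\|^2 .
\end{gather*}
Thus $v^k_{U+1}=v_1^k-\gamma g^k$. Let $r^k=\Qr(v^k_{U+1})-v^k_{U+1}$ be the uplink error, and let $M=\frac1P\sum_{k\in\cP_t}r^k$.

\subsection{Lemma on Local Training}

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, for either downlink,
\begin{gather}
\frac1K\sum_k\E\|N_k\|^2\le\rho^2,\qquad\E\|\bar N\|^2\le\nu^2,\qquad\E\|\bar b\|^2\le\frac1K\sum_k\E\|b^k\|^2\le B^2,\label{eq:moments}\\
\frac1{KU}\sum_{k,u}\E\|q_u^k-v_1^k\|^2\le8\gamma^2(\rho^2+B^2),\label{eq:drift}\\
\E\langle\bar g,y-w_*\rangle\ge F(y)-F(w_*)-\frac L2V+\frac{B^2}{2L}.\label{eq:descent}
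\end{gather}
\end{lemma}

\begin{proof}
For each $k$, the $\xi_u^k$ are martingale differences in $u$. Their average over $u$ has mean zero and second moment at most $\sigma^2/U$, and these averages are independent across clients. Since $\sum_kz_k=0$, sampling without replacement gives
\[
\E\|\bar z\|^2=\frac{K-P}{P(K-1)}\cdot\frac1K\sum_k\|z_k\|^2.
\]
These facts and Jensen's inequality prove \eqref{eq:moments}.

Next, $v_u^k-v_1^k=-\eta\sum_{j<u}(z_k+\xi_j^k)-\eta\sum_{j<u}b_j^k$. Averaged over $k$, the two terms have second moments at most $\gamma^2\rho^2$ and $\gamma^2B^2$. Since $v_1^k\in\cG$, Lemma~\ref{lem:quant} gives $\|q_u^k-v_1^k\|\le2\|v_u^k-v_1^k\|$. This proves \eqref{eq:drift}.

Finally, a convex $L$-smooth function satisfies the following for every $q$ \cite[Theorem 2.1.5]{nesterov}:
\begin{align*}
F_k(w_*)&\ge F_k(q)+\langle\nabla F_k(q),w_*-q\rangle+\tfrac1{2L}\|\nabla F_k(q)-z_k\|^2,\\
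F_k(y)&\le F_k(q)+\langle\nabla F_k(q),y-q\rangle+\tfrac L2\|y-q\|^2.
\end{align*}
Subtract, set $q=q_u^k$, take expectations and average over $k$ and $u$. This gives \eqref{eq:descent}.
\end{proof}

\subsection{Lemma on Model Communication}

\begin{lemma}\label{lem:comm}
Use the shared downlink and let $Y=\frac\gamma K\sum_k\E\|g^k\|$. Then
\[
\E\|x_{t+1}-w_*\|^2\le\E\|x_t-\gamma\bar g-w_*\|^2+\gamma\delta\,\E\|\bar g\|+4\delta\Lambda(Y).
\]
\end{lemma}

\begin{proof}
We have $w_{t+1}=x_t-\gamma\bar g+M$ and $x_{t+1}=w_{t+1}+r$, where $r$ is the server's rounding error. Each of $M$ and $r$ has mean zero given everything that precedes it. Hence
\[
\E\|x_{t+1}-w_*\|^2=\E\|x_t-\gamma\bar g-w_*\|^2+\E\|M\|^2+\E\|r\|^2 .
\]
Lemma~\ref{lem:quant} with $x=x_t$ gives $\E\|r\|^2\le\gamma\delta\,\E\|\bar g\|+S\,\E\|M\|_1$. Also $\|M\|^2\le S\|M\|_1$, because $\|M\|_\infty\le S$. It remains to show that $S\,\E\|M\|_1\le2\delta\Lambda(Y)$.

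The triangle inequality and Lemma~\ref{lem:quant} give $S\,\E\|M\|_1\le\frac SK\sum_k\E\|r^k\|_1\le2\delta Y$. Given the trajectories and $\cP_t$, the errors $r^k$ are independent and centered. Therefore
\[
\bigl(S\,\E\|M\|_1\bigr)^2\le\delta^2\,\E\|M\|^2=\frac{\delta^2}{PK}\sum_k\E\|r^k\|^2\le\frac{\delta^2}{P}\min\{\delta Y,\ \delta^2/4\}.
\]
Together, these bounds prove the claim.
\end{proof}

\subsection{A Single Communication Round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By \eqref{eq:moments}, we have $\E\|\bar g\|^2\le2\nu^2+2B^2$, $\E\|\bar g\|\le\nu+B$ and $Y\le\gamma(\rho+B)$. The function $\Lambda$ is nondecreasing and concave with $\Lambda(0)=0$, so it is subadditive. Thus $\Lambda(Y)\le\Lambda(\gamma\rho)+\gamma B$. Since $v_1^k=y$, inequality \eqref{eq:drift} bounds $V$. Expanding the square in Lemma~\ref{lem:comm} and using \eqref{eq:descent}, we get
\begin{align*}
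\E\|x_{t+1}-w_*\|^2\le{}&\|x_t-w_*\|^2-2\gamma[F(x_t)-F(w_*)]+2\gamma^2\nu^2+8L\gamma^3\rho^2+\gamma\delta\nu+4\delta\Lambda(\gamma\rho)\\
&+\gamma\Bigl[5\delta B-\frac{1-2\gamma L-8\gamma^2L^2}{L}B^2\Bigr].
\end{align*}
For $\gamma L\le1/8$, the last bracket is at most $5\delta B-5B^2/(8L)\le10L\delta^2$.
\end{proof}

\begin{lemma}\label{lem:other}
With the separate downlink and $0<\gamma\le1/(8L)$,
\begin{equation}\label{eq:sep}
\cE(\gamma)\le\frac1{2\gamma}\Bigl(\frac{\Delta^2}T+\frac{\delta^2}P\Bigr)+\frac32\gamma\nu^2+8L\gamma^2\rho^2+L\delta^2 .
\end{equation}
With the shared downlink and any $\gamma>0$,
\begin{equation}\label{eq:lip}
\cE_G(\gamma)\le\frac{\Delta^2+\delta^2/4}{2\gamma T}+\frac92\gamma G^2+\frac52\delta G .
\end{equation}
\end{lemma}

\begin{proof}
For the separate downlink, the offsets $o^k=v_1^k-w_t$ are independent and centered, and $w_{t+1}=w_t+\bar o-\gamma\bar g+M$. Both $\E\|\bar o\|^2$ and $\E\|M\|^2$ are at most $\delta^2/(4P)$. Thus
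\[
\E\|w_{t+1}-w_t\|^2=\E\|\bar o-\gamma\bar N-\gamma\bar b\|^2+\E\|M\|^2\le\frac{\delta^2}P+3\gamma^2(\nu^2+B^2).
\]
By \eqref{eq:drift}, $V\le16\gamma^2(\rho^2+B^2)+\delta^2/2$. Expand $\|w_{t+1}-w_*\|^2$ and apply \eqref{eq:descent}. The coefficient of $B^2$ is $\frac\gamma L(-1+3\gamma L+16\gamma^2L^2)\le0$, so
\[
\E\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-2\gamma[F(w_t)-F(w_*)]+\frac{\delta^2}P+3\gamma^2\nu^2+16L\gamma^3\rho^2+\frac{\gamma L\delta^2}2 .
\]
Sum over $t$. Smoothness and unbiasedness give $\E F(x_t)\le\E F(w_t)+L\delta^2/8$, and \eqref{eq:sep} follows.

Under Assumption~\ref{a:G}, each $F_k$ is $G$-Lipschitz. By convexity,
\[
\langle\nabla F_k(q),x_t-w_*\rangle\ge F_k(x_t)-F_k(w_*)-2G\|q-x_t\|.
\]
Lemma~\ref{lem:quant} gives $\E\|q_u^k-x_t\|\le2\gamma G$. Moreover, $\E\|\bar g\|^2\le G^2$ and $\Lambda(Y)\le\gamma G$. Lemma~\ref{lem:comm} now yields
\[
\E\|x_{t+1}-w_*\|^2\le\|x_t-w_*\|^2-2\gamma[F(x_t)-F(w_*)]+9\gamma^2G^2+5\gamma\delta G .
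\]
Sum over $t$ and use $\E\|x_1-w_*\|^2\le\Delta^2+\delta^2/4$ to obtain \eqref{eq:lip}.
\end{proof}

\section{Convergence Analysis: Lower Bounds}\label{app:lower}

\subsection{The Hard Instances}

It suffices to treat $d=1$, where $\delta=S$. For general $d$, take a one-dimensional instance with $\sigma,\zeta,\Delta,G$ divided by $\sqrt d$, and sum $d$ copies of it, one per coordinate. Each coordinate has the law of the one-dimensional run, so the gap is multiplied by $d$. All the claimed bounds are homogeneous of degree two in $(\delta,\sigma,\zeta,\Delta,G)$, so they carry over.

Take $\cG=S\mathbb Z$ and $w_*=S/2$. Let $\lfloor K/2\rfloor$ of the numbers $z_k$ equal $\zeta$, let equally many equal $-\zeta$, and let the remaining one be $0$ if $K$ is odd. Set
\[
F_k(w)=f(w-w_*)+z_k(w-w_*),
\]
and let the query noises be independent $\mathcal N(0,\sigma^2)$ variables. Unless stated otherwise, $w_1=w_*$. We build $f$ from the Huber function
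\[
H_R(x)=\begin{cases}x^2/2,&|x|\le R,\\ R|x|-R^2/2,&|x|>R.\end{cases}
\]
In every instance, $f$ is convex and $\mu$-smooth for some $\mu\le L$, with $f(0)=f'(0)=0$ and $|f'|\le\mu R$. The choice $f=LH_{S/2}$ gives every grid point a loss of at least $LS^2/8$. Hence, for all $\gamma$,
\begin{equation}\label{eq:grid}
\cE(\gamma)\ge LS^2/8 .
\end{equation}

We keep the notation of Appendix~\ref{app:upper}, so $b_u^k=f'(q_u^k-w_*)$. Put $e_t=x_t-w_*$ for the shared downlink and $e_t=w_t-w_*$ for the separate one. By Jensen's inequality, the gap is at least $\frac1T\sum_t\E f(e_t)$. Write $\E_t$ for expectation given $e_t$. The increment of $e_t$ is
\[
\omega_t=e_{t+1}-e_t=\bar o-\gamma\bar N-\gamma\bar b+M+r .
\]
Here the offsets $o^k$ vanish for the shared downlink, and the server error $r$ vanishes for the separate one. In both cases $|o^k|\le S$, $|b_u^k|\le\mu R$, and
\begin{equation}\label{eq:mean}
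\E_t\omega_t=-\frac{\gamma}{KU}\sum_{k,u}\E_tf'(q_u^k-w_*).
\end{equation}

\subsection{Lemmas on the Noise}

Let $\psi(v)$ be the variance of $\Qr(v)$. It is $S$-periodic and equals $v(S-v)$ on $[0,S]$. Hence it is $S$-Lipschitz, and $\psi(v)\ge S|v|-v^2$ for all $v$. Define
\[
A=\E\Bigl|\frac1P\sum_{k\in\cP_t}\Qr(-\gamma N_k)\Bigr| .
\]

\begin{lemma}\label{lem:noise}
Let $k$ be uniform on $[K]$.
\begin{enumerate}
\item[(i)] If $\chi$ is an independent standard normal variable and $\alpha,\beta\ge0$, then $\E|\alpha z_k+\beta\chi|\ge\frac12\sqrt{\alpha^2\zeta^2+\beta^2}$.
\item[(ii)] $\E|\bar N|\ge\nu/4$ and $\gamma\nu/4\le A\le\gamma\rho$.
\item[(iii)] If $\gamma\rho\le S/4$, then $\E\psi(-\gamma N_k)\ge S\gamma\rho/4$ and $A\ge\Lambda(\gamma\rho)/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero random variable $Z\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
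\E\sqrt Z\ge(\E Z)^{3/2}/(\E Z^2)^{1/2}.
\end{equation}
In particular, independent uniform signs $\epsilon_j$ satisfy Khintchine's inequality $\E|\sum_j\epsilon_jc_j|\ge\|c\|/\sqrt3$.

(i) By Jensen's inequality, the expectation is at least $\alpha\E|z_k|\ge\frac23\alpha\zeta$, and it is also at least $\sqrt{2/\pi}\,\beta$. The claim follows from $9/4+\pi/2\le4$.

(ii) We first show that
\begin{equation}\label{eq:sample}
\E|\bar z|\ge\zeta\sqrt{\frac{K-P}{12P(K-1)}} .
\end{equation}
This is trivial if $P=K$. Otherwise let $n=\min\{P,K-P\}$, and let $\varpi$ be a uniformly random permutation of $[K]$. Since $\sum_kz_k=0$, the variable $P|\bar z|$ has the law of $|\sum_{j\le n}z_{\varpi(j)}|$. Put $c_j=z_{\varpi(j)}-z_{\varpi(n+j)}$ for $j\le n$. The law of $(c_j)$ is invariant under changing the sign of any entry. Conditioning on $\varpi(j)$ gives $\E|c_j|\ge\frac K{K-1}\E|z_{\varpi(j)}|\ge\zeta$. Therefore
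\[
P\,\E|\bar z|\ge\frac12\E\Bigl|\sum_jc_j\Bigr|\ge\frac{\E\|c\|}{2\sqrt3}\ge\frac{\E\|c\|_1}{2\sqrt{3n}}\ge\zeta\sqrt{\frac n{12}} .
\]
As $n\ge P(K-P)/(K-1)$, this proves \eqref{eq:sample}.

By Jensen's inequality, $\E|\bar N|$ is at least $\E|\bar z|$ and at least $\sqrt{2/\pi}\,\sigma/\sqrt{PU}$. Since $12+\pi/2\le16$, we get $\E|\bar N|\ge\nu/4$. Unbiasedness gives $A\ge\gamma\E|\bar N|$. On this grid $\E|\Qr(v)|=|v|$, so $A\le\gamma\E|N_k|\le\gamma\rho$.

(iii) Assume $\gamma\rho>0$. By (i), $\E\psi(-\gamma N_k)\ge S\gamma\rho/2-\gamma^2\rho^2\ge S\gamma\rho/4$.

Round each $-\gamma N_j$ twice independently, obtaining $Q_j$ and $Q_j'$, and let $p_j=\Pr(Q_j\ne Q_j')$. Then
\[
p:=\frac1K\sum_jp_j=\frac{2\,\E\psi(-\gamma N_k)}{S^2}\ge\frac{\gamma\rho}{2S}.
\]
Let $Z$ count the $j\in\cP_t$ with $Q_j\ne Q_j'$. We have $\E Z=Pp$ and
\[
\E Z^2=Pp+\frac{P(P-1)}{K(K-1)}\sum_{i\ne j}p_ip_j\le Pp+(Pp)^2 .
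\]
The differences $Q_j-Q_j'$ are independent and symmetric, with values in $\{0,\pm S\}$. The triangle inequality, Khintchine's inequality and \eqref{eq:holder} give
\[
A\ge\frac1{2P}\E\Bigl|\sum_{j\in\cP_t}(Q_j-Q_j')\Bigr|\ge\frac{S\,\E\sqrt Z}{2\sqrt3P}\ge\frac{Sp}{2\sqrt{3(1+Pp)}}\ge\frac{S\min\{p,\sqrt{p/P}\}}{2\sqrt6}\ge\frac{\Lambda(\gamma\rho)}{10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
For either downlink and any number $c$ determined by $e_t$,
\begin{equation}\label{eq:step1}
\E_t|c+\omega_t|\ge\gamma(\nu/4-\mu R).
\end{equation}
If $R\ge2S$, then also
\begin{align}
\E_tH_{R/2}(\omega_t)&\ge\frac S2(A-\gamma\mu R)&&\text{for the shared downlink},\label{eq:step2}\\
\E_tH_{R/2}(\omega_t)&\ge\frac{S\gamma}{4P}\Bigl(\frac\rho4-\mu R\Bigr)&&\text{for the separate downlink, if }\gamma\rho\le S/4.\label{eq:step3}
\end{align}
\end{lemma}

\begin{proof}
Remove $M+r$ by conditional Jensen and use $|\bar b|\le\mu R$. This gives
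\[
\E_t|c+\omega_t|\ge\E_t|c+\bar o-\gamma\bar N|-\gamma\mu R.
\]
Given $e_t$, the variable $\bar N$ is symmetric and independent of $\bar o$. So the expectation on the right is at least $\gamma\E|\bar N|$, and \eqref{eq:step1} follows from Lemma~\ref{lem:noise}(ii).

For the shared downlink, $\omega_t\in S\mathbb Z$. Since $R/2\ge S$, this implies $H_{R/2}(\omega_t)\ge S|\omega_t|/2$. By Jensen's inequality and translation invariance of the grid,
\[
\E_t|\omega_t|\ge\E_t|w_{t+1}-x_t|=\E_t\Bigl|\frac1P\sum_{k\in\cP_t}\Qr(-\gamma N_k-\gamma b^k)\Bigr|.
\]
Realize $\Qr(v)$ as $S\lfloor v/S+\theta\rfloor$ with $\theta$ uniform on $[0,1)$. This coupling is monotone in $v$ and unbiased, so $\E|\Qr(v)-\Qr(v')|=|v-v'|$. The last display is therefore at least $A-\gamma\mu R$, which proves \eqref{eq:step2}.

For the separate downlink, redraw only the uplink roundings to obtain $M'$ and $\omega_t'$. Then $\omega_t-\omega_t'=M-M'$ lies in $[-S,S]$. Since $H_{R/2}$ is even and convex,
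\[
\E_tH_{R/2}(\omega_t)\ge\E_tH_{R/2}\Bigl(\frac{M-M'}2\Bigr)=\frac{\E_tM^2}4=\frac1{4PK}\sum_k\E_t\psi(-\gamma N_k-\gamma b^k).
\]
The Lipschitz bound on $\psi$ and Lemma~\ref{lem:noise}(iii) give \eqref{eq:step3}.
\end{proof}

\subsection{From One Round to the Objective Gap}

The first lemma shows that large increments keep the model away from the minimizer.

\begin{lemma}\label{lem:diffusion}
Let $f=\mu H_R$ with $R\ge2S$, and put $h_t=\E H_R(e_t)$. Suppose that in round $t$ we have $\gamma\mu\le1/12$ and
\begin{equation}\label{eq:cond}
\E_tH_{R/2}(\omega_t)\ge\gamma\mu R^2 .
\end{equation}
Then
\begin{equation}\label{eq:rec}
h_{t+1}-R^2/16\ge(1-12\gamma\mu)(h_t-R^2/16).
\end{equation}
If the hypotheses hold in every round with a constant $\gamma$, and if $T\ge2$ and $\gamma\mu T\ge1/64$, then the gap is $\gtrsim\mu R^2$.
\end{lemma}

\begin{proof}
Define comparison trajectories by $\tilde v_1^k=0$ and $\tilde v_{u+1}^k=\tilde v_u^k-\eta(f'(\tilde v_u^k)+z_k+\xi_u^k)$. Since $f'$ is odd and both the $z_k$ and the noise are symmetric, $\sum_k\E f'(\tilde v_u^k)=0$.

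The map $v\mapsto v-\eta f'(v)$ is nonexpansive, and $|q_u^k-v_u^k|\le S/2$. Hence $|v_u^k-w_*-\tilde v_u^k|$ is initially at most $|e_t|+S$ and grows by at most $\eta\mu S/2$ per step. It follows that $|q_u^k-w_*-\tilde v_u^k|\le|e_t|+2S$. By \eqref{eq:mean},
\[
|\E_t\omega_t|\le\gamma\mu\min\{R,\ |e_t|+2S\}\le\gamma\mu\bigl(|H_R'(e_t)|+2S\bigr).
\]
Using $(H_R')^2\le2H_R$, we obtain $H_R'(e_t)\,\E_t\omega_t\ge-\gamma\mu(4H_R(e_t)+S^2)$.

The function $H_R$ is convex and has second derivative $1$ on $(-R,R)$. Therefore
\[
H_R(e+\omega)\ge H_R(e)+H_R'(e)\,\omega+\mathbf 1\{|e|\le R/2\}\,H_{R/2}(\omega).
\]
Markov's inequality gives $\Pr(|e_t|>R/2)\le8h_t/R^2$. Combining these facts with \eqref{eq:cond},
\[
h_{t+1}\ge h_t-\gamma\mu(4h_t+S^2)+\gamma\mu(R^2-8h_t)\ge(1-12\gamma\mu)h_t+\tfrac34\gamma\mu R^2 .
\]
This is \eqref{eq:rec}. Iterating it gives $h_t\ge\frac{R^2}{16}(1-e^{-12\gamma\mu(t-1)})$. At least half of the indices $t\le T$ satisfy $t-1\ge T/4$, and for them $h_t\ge\frac{R^2}{16}(1-e^{-3/64})$.
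\end{proof}

The second lemma gives the bias caused by local steps.

\begin{lemma}\label{lem:bias}
Let $U,T\ge2$, $\gamma\mu\le1/128$, $\gamma\mu T\ge1/64$ and $R=\gamma\rho\ge400S$. Let $f=\mu H_R$ on $[0,\infty)$ and $f=\frac\mu2H_R$ on $(-\infty,0)$. Then the gap is $\gtrsim\mu R^2$.
\end{lemma}

\begin{proof}
Let $k$ be uniform on $[K]$, and put $X_u=-\eta\sum_{j<u}(z_k+\xi_j^k)$ and $\lambda_u=(u-1)/U$. The variable $X_u$ is symmetric and satisfies $\E X_u^2\le\lambda_uR^2$. Lemma~\ref{lem:noise}(i) gives $\E|X_u|\ge\lambda_uR/2$. For all $x$,
\[
f'(x)+f'(-x)=\frac\mu2\min\{|x|,R\}\ge\frac\mu2\Bigl(|x|-\frac{x^2}{4R}\Bigr).
\]
Thus $\E f'(X_u)\ge\mu\lambda_uR/16$. The average of $\lambda_u$ is at least $1/4$, so $\frac1U\sum_u\E f'(X_u)\ge\mu R/64$.

Next, $|q_u^k-w_*-X_u|\le|e_t|+\frac32S+\gamma\mu R\le|e_t|+\frac{3R}{256}$. Since $f'$ is $\mu$-Lipschitz, \eqref{eq:mean} gives
\[
\E_t\omega_t\le-\gamma\mu\,(R/256-|e_t|).
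\]
Let $\beta=\frac1T\sum_{t\le T}\E|e_t|$. As $\E e_1=0$, for every $n\le T$ we have
\[
\E|e_n|\ge-\E e_n\ge\gamma\mu\bigl((n-1)R/256-T\beta\bigr).
\]
Averaging over $n$ gives $(1+\gamma\mu T)\beta\ge\gamma\mu TR/1024$, so $\beta\gtrsim R$. By Jensen's inequality, the gap is at least $\frac\mu2H_R(\beta)\gtrsim\mu R^2$.
\end{proof}

We can now collect the lower bounds for an arbitrary constant learning rate.

\begin{lemma}\label{lem:lower}
Let $U,T\ge2$ and $\gamma\ge0$, with the convention $1/0=\infty$. For either downlink:
\begin{enumerate}
\item[(a)] $\cE(\gamma)\gtrsim L\delta^2+L\Delta^2/T+\min\{L\Delta^2,\ \Delta^2/(\gamma T)\}$.
\item[(b)] If $\gamma LT\ge1/8$, then $\cE(\gamma)\gtrsim\min\{L\gamma,1\}\gamma\rho^2+\gamma\nu^2+W$, where
\[
W=\delta\nu+\frac\delta\gamma\Lambda(\gamma\rho)\quad\text{(shared)},\qquad
W=\frac1P\min\Bigl\{\delta\rho,\frac{\delta^2}\gamma\Bigr\}\quad\text{(separate)}.
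\]
\item[(c)] If $L\delta\le G$, then $\cE_G(\gamma)\gtrsim L\delta^2+\min\{L\Delta^2,\ G\Delta,\ \Delta^2/(\gamma T)\}$, and (b) holds for $\cE_G$ with $\sigma=\zeta=G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cE$ and $\cE_G$ are suprema, we may use a different instance for each term.

(a) The first term is \eqref{eq:grid}. For the others, take $f=\mu H_\Delta$ and $w_1=w_*+\Delta$. With $\mu=L$, the first iterate contributes at least $L\Delta^2/(2T)$ to the gap. With $\mu=\min\{L,1/(2\gamma T)\}$, equation \eqref{eq:mean} gives $\E e_t\ge\Delta-\gamma\mu\Delta T\ge\Delta/2$ for all $t\le T$. The gap is then at least $\mu\Delta^2/8$.

(b) Put $\mu=\min\{L,1/(128\gamma)\}$, so that $\gamma\mu\le1/128$ and $\gamma\mu T\ge1/64$. For each of four choices of $R$ we show that $\cE(\gamma)\gtrsim\mu R^2$. If $R<400S$, this follows from \eqref{eq:grid}. We may therefore assume $R\ge400S$ in each case.

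\emph{Local steps.} Take $R=\gamma\rho$ and apply Lemma~\ref{lem:bias}. This gives the term $\min\{L\gamma,1\}\gamma\rho^2$.

In the other three cases we take $f=\mu H_R$, verify \eqref{eq:cond}, and apply Lemma~\ref{lem:diffusion}.

\emph{Averaged noise.} Define $R$ by $\mu R^2=\gamma\nu^2/128$. Then $\mu R\le\nu/128$ and $R\ge\gamma\nu$. By \eqref{eq:step1}, $\E_t|\omega_t|\ge\gamma\nu/8$. Jensen's inequality gives $\E_tH_{R/2}(\omega_t)\ge\gamma^2\nu^2/128$, which is \eqref{eq:cond}. This gives the term $\gamma\nu^2$.

\emph{Shared downlink.} Define $R$ by $\gamma\mu R^2=SA/4$. Then $\gamma\mu R\le A/8$, so \eqref{eq:step2} implies \eqref{eq:cond}. Hence $\cE(\gamma)\gtrsim SA/\gamma$. By Lemma~\ref{lem:noise}, this gives the term $S\nu$. It also gives $S\Lambda(\gamma\rho)/\gamma$ when $\gamma\rho\le S/4$.

\emph{Separate downlink.} Suppose $\gamma\rho\le S/4$, and define $R$ by $\mu R^2=S\rho/(32P)$. Then $\mu R\le\rho/8$, so \eqref{eq:step3} implies \eqref{eq:cond}. Hence $\cE(\gamma)\gtrsim S\rho/P=W$.

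To remove the restriction $\gamma\rho\le S/4$ in the last two cases, reduce $\sigma$ and $\zeta$ by a common factor until $\gamma\rho=S/4$. The instance remains admissible. Each of $\Lambda(\gamma\rho)$ and $\min\{\gamma\rho,S\}$ decreases by a factor of at most $4$.

(c) Use the same instances with $\sigma=\zeta=G/4$. This changes the bounds in (b) by constant factors only, and it makes $\rho\le G/2$. Assumption~\ref{a:G} holds whenever $|f'|\le G/2$, because $(3G/4)^2+(G/4)^2\le G^2$. The instance for \eqref{eq:grid} has $|f'|\le LS/2\le G/2$. Each of the four instances in (b) has $|f'|\le\mu R\le\rho$; for the third, use $A\le\gamma\rho$. Finally, use the last instance of (a) with $\mu=\min\{L,\ 1/(2\gamma T),\ G/(2\Delta)\}$.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:round} over $t$ and divide by $2\gamma T$. Use $\E\|x_1-w_*\|^2\le\Delta^2+\delta^2/4$ and $\delta^2/(8\gamma T)\le L\delta^2$. Since $2\delta\Lambda(\gamma\rho)/\gamma=\cT_4$, this gives the upper bound. The lower bound is Lemma~\ref{lem:lower}(a) and (b), because $\gamma LT\ge1/8$ and $\gamma L\le1$.
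\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Let $J=\sqrt P$ for the shared downlink and $J=P$ for the separate one. Put
\[
a=\frac{\Delta^2}T+\frac{\delta^2}J,\qquad\phi(s)=\nu\sqrt s+(L\rho^2s^2)^{1/3}.
\]
The function $\phi$ is subadditive. With $D^2=\Delta^2/T+\delta^2$, we have
\[
\cR\asymp LD^2+\phi(\Delta^2/T)+\phi(\delta^2/J)+[\delta\nu],
\]
where the bracketed term is present only for the shared downlink.

\emph{Upper bound.} With $\gamma=0$ and the shared downlink, $x_t=x_1$ for all $t$, so $\cE(0)\le\frac L2(\Delta^2+\delta^2/4)$. Now let
\[
\gamma_*=\min\Bigl\{\frac1{8L},\ \frac{\sqrt a}\nu,\ \Bigl(\frac a{L\rho^2}\Bigr)^{1/3}\Bigr\}.
\]
Then $a/\gamma_*+\gamma_*\nu^2+L\gamma_*^2\rho^2\lesssim La+\phi(a)\lesssim\cR$. If $\gamma_*\ge1/(8LT)$, Theorem~\ref{thm:main} gives $\cE(\gamma_*)\lesssim\cR$ for the shared downlink. Otherwise $L\Delta^2\le a/\gamma_*\lesssim\cR$, and so $\cE(0)\lesssim\cR$.

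For the separate downlink, \eqref{eq:sep} gives $\cE(\gamma_*)\lesssim\cR$. With $\gamma=0$, all $w_t$ and $x_t$ stay in a closed grid cell containing $w_1$. Hence $\cE(0)\le\frac L2(\Delta+\delta)^2\le L(\Delta^2+\delta^2)$.

\emph{Lower bound.} If $\gamma LT<1/8$, Lemma~\ref{lem:lower}(a) gives $\cE(\gamma)\gtrsim L(\Delta^2+\delta^2)$. Otherwise, use parts (a) and (b) together with $\Lambda(y)\ge\min\{y,\delta\}/\sqrt P$ to get
\begin{equation}\label{eq:all}
\cE(\gamma)\gtrsim LD^2+\frac{\Delta^2}{\gamma T}+\gamma\nu^2+\min\{L\gamma,1\}\gamma\rho^2+\frac1J\min\Bigl\{\delta\rho,\frac{\delta^2}\gamma\Bigr\}+[\delta\nu].
\end{equation}
For every $s\ge0$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\phi(s)\lesssim Ls+\frac s\gamma+\gamma\nu^2+\min\{L\gamma,1\}\gamma\rho^2 .
\end{equation}
To see this for the cube root, write it as $(s/\gamma)^{2/3}(L\gamma^2\rho^2)^{1/3}$ if $\gamma L\le1$, and as $(Ls)^{2/3}(\rho^2/L)^{1/3}$ if $\gamma L>1$.

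By \eqref{eq:amgm}, the right side of \eqref{eq:all} dominates $\phi(\Delta^2/T)$ up to a constant. If $\gamma\rho\ge\delta$, it dominates $\phi(\delta^2/J)$ in the same way. If $\gamma\rho<\delta$, it contains the term $\delta\rho/J$, and $\nu\le\rho/\sqrt J$ gives
\[
\phi(\delta^2/J)\le\frac{\delta\rho}J+(L\delta^2)^{1/3}\Bigl(\frac{\delta\rho}J\Bigr)^{2/3}\lesssim L\delta^2+\frac{\delta\rho}J .
\]
So the right side of \eqref{eq:all} is $\gtrsim\cR$ in all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Taking $\gamma=D/G$ in \eqref{eq:lip} gives $\cE_G(\gamma)\le8GD$. The other two upper bounds follow from Theorem~\ref{thm:tuned} with $\sigma=\zeta=G$. The displayed rate follows from $\rho\le\sqrt2G$, $\nu\le\rho/\sqrt P$ and $(L\rho^2\delta^4/P)^{1/3}\le L\delta^2+\delta\rho/\sqrt P$.

For the lower bound, first suppose $LD\le G$. Then $L\delta\le G$, so Lemma~\ref{lem:lower}(c) applies. Fix $\gamma$ and consider which term attains the minimum there.
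\begin{itemize}
\item If it is $L\Delta^2$, then $\cE_G(\gamma)\gtrsim L(\Delta^2+\delta^2)$.
\item If it is $G\Delta$, then $L\delta\le G\le L\Delta$. Hence $\delta\le\Delta$ and $\cE_G(\gamma)\gtrsim G\Delta\gtrsim GD$.
\item If it is $\Delta^2/(\gamma T)$, then $\gamma LT\ge1$. Lemma~\ref{lem:lower}(c) supplies every term of \eqref{eq:all} for $\cE_G$, except $L\Delta^2/T$. If $\gamma L\le1$, that term is at most $\Delta^2/(\gamma T)$. If $\gamma L>1$, it is at most $G\Delta/\sqrt T\le\Delta^2/(\gamma T)+\gamma\rho^2$. So \eqref{eq:all} holds for $\cE_G$, and $\cE_G(\gamma)\gtrsim\cR_G$.
\end{itemize}

If $LD>G$, apply the case just proved with the smaller smoothness constant $L'=G/D$. Its instances are also $L$-smooth. Each of the three terms of the resulting minimum is at least $L'D^2=GD$, so $\cE_G(\gamma)\gtrsim GD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
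Again take $d=1$. Put $R=\min\{\Delta,\sqrt{S\nu/(48L)}\}$. It suffices to obtain a loss $\gtrsim L(S^2+R^2)$ at every $t$. If $R<2S$, the instance for \eqref{eq:grid} does this.

Otherwise take $f=LH_R$ and $w_1=w_*+R$, and note that $LR\le S\nu/(48R)\le\nu/96$. We show by induction that $h_t=\E H_R(e_t)\ge R^2/16$. Jensen's inequality gives $h_1\ge R^2/2$. Write $\gamma_t=\eta_tU$.

If $\gamma_tL\le1/12$, then \eqref{eq:step2} and Lemma~\ref{lem:noise}(ii) give
\[
\E_tH_{R/2}(\omega_t)\ge S\gamma_t\nu/16\ge\gamma_tLR^2.
\]
So \eqref{eq:rec} applies and preserves the bound.

If $\gamma_tL>1/12$, then \eqref{eq:step1} with $c=e_t$ gives $\E|e_{t+1}|\ge\gamma_t\nu/8\ge\nu/(96L)\ge R$. Hence $h_{t+1}\ge R^2/2$.

Thus $\E F(x_t)-F(w_*)=Lh_t\ge LR^2/16\gtrsim L(S^2+R^2)$ for all $t$.
\end{proof}

\end{document}
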